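# The Bethe Approximation Can Fail for Higher-Order Ferromagnets of Arbitrarily Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a binary graphical model an *even ferromagnet* if its potentials are nonnegative combinations of pure $k$-potentials with $k$ even. For pairwise ferromagnets on locally tree-like graphs, the Bethe approximation to the free energy is asymptotically exact. We show that this fails at higher order. We construct even ferromagnets on $n$ variables with hyperedges of one fixed large order, two hyperedges per variable, and girth $\Omega(\log n)$. At all sufficiently low temperatures, their Bethe estimate of $\log Z$ is too small by $\Omega(n)$, even after rerooting and clamping $o(n)$ variables. We also give pairs of bounded-degree, low-temperature ferromagnets that agree on all neighborhoods of logarithmic radius, yet whose values of $\log Z$ differ by $\Omega(n)$. If short cycles are allowed, pure 4-potentials suffice for this.

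The results come from an elementary construction of bounded-degree Tanner codes with logarithmic girth, Reed–Solomon local codes of arbitrarily small rate, and positive global rate. The same construction shows that, for every prime $p$, Lück approximation over $\mathbb F_p$ fails for a free group.

## 1 Introduction

The Bethe approximation is exact on trees, and is widely used on sparse models with few short cycles. With frustration, large girth does not guarantee accuracy: an antiferromagnet can behave quite differently on bipartite and non-bipartite graphs with the same neighborhoods (see [8]). For ferromagnets the known results are positive. The Bethe prediction for the free energy holds for the Ising model on locally tree-like graphs [3, 4], and for Potts and random cluster models with $q\ge2$ on locally tree-like regular graphs [5, 6].

Rowland and Weller [1] extended the uprooting and rerooting method of [2] to higher-order binary models, using the basis of pure $k$-potentials. In [1, §10.4] they singled out models in which every pure potential has even order and a positive coefficient. These are the higher-order analogues of zero-field Ising ferromagnets: both constant configurations maximize every potential at once. They suggested, informally, that approximate inference should be accurate for such a model once it is rerooted.

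We test this in a very favorable setting, with bounded order, bounded degree and growing girth. Our contributions are:

- In §3, we construct linear constraints on hypergraphs of logarithmic girth whose solution space has linear dimension, although there are almost twice as many equations as variables (Theorem 4).
- In §4, we obtain even ferromagnets of fixed order and logarithmic girth whose Bethe estimate of $Z$ is exponentially too small at low temperature, for every choice of root (Theorem 8).
- In §5, we show that neighborhoods of logarithmic radius do not determine the free energy of a low-temperature even ferromagnet, nor its marginals in a small field (Theorem 9).
- In §6, we show that normalized ranks over $\mathbb F_p$ along a residual chain in a free group can depend on the chain (Theorem 10). This disproves the positive-characteristic form of the Lück approximation conjecture, surveyed in [22].

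In our large-girth models, each hyperedge carries a sum of many pure potentials. Our models with one pure 4-potential per hyperedge have short cycles inside gadgets of bounded size. We do not obtain both properties at once.

**Related work.** Ruozzi [9] proved Bethe lower bounds for weight enumerators of linear codes, which are partition functions of ferromagnets with parity potentials. Mészáros [7] established the Bethe prediction for a different family of higher-order models on biregular graphs. Approximating weight enumerators to small relative error is #BIS-hard [10], and Liu and Yin [11] recently gave a subexponential algorithm for a class that includes them. Our obstruction is unconditional and concerns the much coarser quantity $\frac1n\log Z$.

For Tanner codes [12] with local rate at most $1/2$, counting equations gives no lower bound on the rate. Dinur, Liu and Zhang [13] placed Reed–Solomon codes on cosets of groups of elementary matrices, as we do, and met this barrier. Kopparty and Tamo [14] obtained positive rate at low local rate on graphs of growing degree. We are not aware of an earlier such construction with bounded degree and growing girth.

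## 2 Notation and preliminaries

A model $M$ on a hypergraph $G=(V,E)$ has potentials $\theta_{\mathcal E}:\{0,1\}^{\mathcal E}\to\mathbb R$ for $\mathcal E\in E$. Its partition function is $Z=\sum_x\exp\sum_{\mathcal E}\theta_{\mathcal E}(x_{\mathcal E})$. Girth, distances and balls refer to the factor graph, which is the bipartite incidence graph of $G$. Isomorphisms of balls must preserve potentials.

The *even $k$-potential* on a $k$-set $W$ is $\mathbb 1[\sum_{i\in W}x_i\text{ is even}]$. Every pure $k$-potential is an affine function of it [1, Proposition 10].

**Definition 1.** A model is an *even ferromagnet* if each $\theta_{\mathcal E}$ is a constant plus a nonnegative combination of even potentials on subsets of $\mathcal E$ of even size.

The potentials of an even ferromagnet are invariant under flipping all variables. Hence its uprooted potentials do not depend on the added variable $x_0$. Rerooting at $i$ amounts to clamping $x_i=0$ and keeping $x_0$ as a free variable.

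Let $H$ denote entropy, and let $d_i$ be the number of hyperedges containing $i$. The *Bethe partition function* is given by

$$\log Z_B=\max_\tau\ \sum_{\mathcal E\in E}\big(\mathbb E_{\tau_{\mathcal E}}[\theta_{\mathcal E}]+H(\tau_{\mathcal E})\big)-\sum_{i\in V}(d_i-1)H(\tau_i).\tag{1}$$

The maximum is over distributions $\tau_{\mathcal E}$ and $\tau_i$ such that $\tau_i$ is the marginal of $\tau_{\mathcal E}$ whenever $i\in\mathcal E$.

## 3 Tree-like constraints with many solutions

**Definition 2.** Let $q>16$ be a power of a prime $p$, let $Q=q^2$, and let $K=\mathbb F_Q$. For $m$ a power of $p$, set

$$R_m=K[T]/(T^m-1),\qquad V_m=\mathrm{GL}_2(R_m),\qquad u_a=\begin{pmatrix}1&0\\a^q&1\end{pmatrix},\quad v_a=\begin{pmatrix}1&aT\\0&1\end{pmatrix}\quad(a\in K).$$

The hypergraph $G_m$ has vertex set $V_m$. Its hyperedges are the *$u$-lines* $\{gu_a:a\in K\}$ and the *$v$-lines* $\{gv_a:a\in K\}$, for $g\in V_m$.

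Write $n=|V_m|$, so that $Q^{4m-4}\le n\le Q^{4m}$. Both $a\mapsto u_a$ and $a\mapsto v_a$ are injective homomorphisms from $(K,+)$. Thus every vertex lies on exactly one line of each kind, and there are $2n/Q$ lines. Each line is identified with $K$ up to a translation.

**Proposition 3 (Girth).** The girth of $G_m$ is at least $4m\ge\log_Q n$.

**Theorem 4 (Positive rate from low-rate local codes).** Let $C_m$ be the space of functions $f:V_m\to K$ whose restriction to each line is a polynomial of degree less than $16q$. If $m>6$, then
$$\dim_K C_m\ \ge\ Q^{-24}\,n.$$

The local codes have rate $16/q$, so $C_m$ is defined by $2(1-16/q)n$ equations in $n$ unknowns. The proof writes down solutions explicitly, as products of a bounded number of determinants.

To obtain one symbol of $\mathbb F_p$ per vertex, we take traces. From here on, except in the proofs of Proposition 3 and Theorem 4, fix
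$$q=p^{10},\qquad\kappa=Q^{-24}.$$
With $\operatorname{tr}:K\to\mathbb F_p$ the trace, define
$$B=\{a\mapsto\operatorname{tr}\varphi(a)\ :\ \varphi\text{ a polynomial over }K,\ \deg\varphi<16q\}\subseteq\mathbb F_p^K.$$
Let $D_m$ be the space of $x\in\mathbb F_p^{V_m}$ whose restriction to every line lies in $B$.

**Lemma 5 (Trace codes).** The code $B$ is invariant under translations of $K$, contains every $\mathbb F_p$-affine function, and has dimension at most $Q/2$. If $m>6$, then $\dim_{\mathbb F_p}D_m\ge\kappa n$.

The next lemma is the reason that local reasoning predicts almost no solutions.

**Lemma 6 (Splitting the variables).** There is a partition $V_m=S_u\sqcup S_v$ such that a word of $B$ on any $u$-line is determined by its values in $S_u$, and a word of $B$ on any $v$-line is determined by its values in $S_v$.

## 4 The Bethe approximation, rerooting and clamping

In this section and the next, $p=2$, so $Q=2^{20}$.

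**Definition 7.** For $\beta>0$, let $M_m(\beta)$ be the model on $G_m$ in which every line carries the potential
$$\theta_{\mathcal E}(x_{\mathcal E})=-\beta\,\mathbb 1[x_{\mathcal E}\notin B].\tag{2}$$

**Theorem 8 (Failure of the Bethe approximation).** The model $M_m(\beta)$ is an even ferromagnet of order $Q$ and girth at least $\log_Q n$, with two hyperedges per variable. If $m>6$ and $\beta\ge\log(2^{Q+3}/\kappa)$, then
$$\log Z-\log Z_B\ \ge\ \kappa n/2.$$
Under the same assumptions, suppose that the model is rerooted at any variable, any $t$ variables are clamped, and the $2^t$ resulting Bethe partition functions are added. The sum $\widehat Z$ satisfies
$$\log Z-\log\widehat Z\ \ge\ \kappa n/2-(t+1)\log2.$$

Since $Z_B$ is the global optimum of (1), the error does not come from selecting a poor fixed point of belief propagation.

## 5 Locality of inference tasks

One might hope to repair the estimate by examining larger neighborhoods. The next result rules this out. Applying a *field* $h\ge0$ means adding the potential $h\,\mathbb 1[x_i=0]$ at every variable.

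**Theorem 9 (Inference is not local).** Consider either of the following classes of even ferromagnets on $N$ variables.

(a) The girth is $\Omega(\log N)$, each variable lies in two hyperedges, and each hyperedge carries the potential (2).

(b) The hypergraph is 4-uniform with degree at most a suitable constant, and each hyperedge carries $\beta$ times the even 4-potential.

There are constants $c,\beta_0,h_0>0$ and, for infinitely many $N$, two models $M,M'$ in the class on the same $N$ variables, such that for all $\beta\ge\beta_0$:

1. The balls of radius $c\log N$ around any given variable in $M$ and in $M'$ are isomorphic.
2. For every field $h\in[0,h_0]$, we have $\log Z(M)-\log Z(M')\ge cN$.
3. At field $h_0$, the average of $\mathbb P(x_i=1)$ over the variables is larger in $M$ than in $M'$ by at least $c$.

Any estimate of $\log Z$ that depends only on the isomorphism types of these balls therefore errs by at least $cN/2$ on one of the two models. For $h>0$, the all-zero configuration is the unique mode of both models, so the effect does not require ties between modes.

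## 6 Ranks over finite fields

Let $\Phi$ be a group, $\Bbbk$ a field, and $A$ a finite matrix over the group algebra $\Bbbk[\Phi]$. For a normal subgroup $\Lambda$ of finite index, $A$ acts by right translations on tuples of functions $\Phi/\Lambda\to\Bbbk$. Write $\nu(A,\Lambda)$ for the dimension of the kernel divided by $[\Phi:\Lambda]$. A *residual chain* is a descending sequence of such subgroups with trivial intersection.

Lück [19] proved that, for $\Bbbk=\mathbb Q$, the numbers $\nu(A,\Lambda)$ converge along every residual chain to a limit independent of the chain. In characteristic $p$ the same holds for amenable groups [20]. Convergence is also known along chains of $p$-power index [21]. Independence of the chain has been conjectured in general (see [22]), and to our knowledge was open even for free groups.

**Theorem 10 (Lück approximation fails in characteristic $p$).** For every prime $p$ there are a finitely generated free group $\Phi$, a matrix $A$ over $\mathbb F_p[\Phi]$, and two residual chains $(\Lambda_m)$ and $(\Lambda'_m)$ of $p$-power index such that
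$$\lim_m\nu(A,\Lambda_m)>0\qquad\text{and}\qquad\lim_m\nu(A,\Lambda'_m)=0.$$

## 7 Conclusion

At higher order, an unfrustrated, locally tree-like model can have an extensive amount of entropy that its neighborhoods do not reveal. It comes from global linear dependencies among parity constraints. Guarantees for the Bethe approximation on higher-order ferromagnets therefore need assumptions beyond the signs of the coefficients and the girth.

We have not optimized the constants, and the examples do not describe typical models of practical size. The main question left open is whether the Bethe approximation is asymptotically exact for ferromagnets of large girth with a *single* pure potential on each hyperedge.

# APPENDIX

The remaining material is organized as follows:

- §8 contains all proofs:
  - §8.1 treats the codes of §3;
  - §8.2 treats the Bethe approximation of §4;
  - §8.3 treats locality, from §5;
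  - §8.4 treats ranks, from §6.
- §9 explains the idea behind the construction.

**Notation.** For a line $\mathcal E$, write $S_{\mathcal E}=\mathcal E\cap S_u$ if it is a $u$-line, and $S_{\mathcal E}=\mathcal E\cap S_v$ if it is a $v$-line. The sets $S_{\mathcal E}$ partition $V_m$.

## 8 Proofs

### 8.1 Proofs for §3: Tree-like constraints with many solutions

**Proof of Proposition 3 (Girth).** We use a degree argument in the style of Margulis [15]. The lines on a cycle alternate between the two kinds. A cycle therefore has length $4k$ for some $k\ge1$, and gives a relation
$$u_{a_1}v_{b_1}\cdots u_{a_k}v_{b_k}=I$$
with all $a_i,b_i\ne0$. We have
$$u_av_b=\begin{pmatrix}1&bT\\a^q&1+a^qbT\end{pmatrix}.$$
Computed over $K[T]$, the lower right entry of the product has degree exactly $k$, with leading coefficient $\prod_ia_i^qb_i$. It can equal $1$ modulo $T^m-1$ only if $k\ge m$. ∎

For Theorem 4 we first work in the polynomial ring $K[X,Y]$. For $a\in K$, we reuse the names $u_a,v_a$ for the substitutions
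$$u_a(X,Y)=(X+a^qY,\ Y),\qquad v_a(X,Y)=(X,\ Y+aX^Q).\tag{3}$$

A polynomial $f$ has *type $v$* if there is a polynomial $\tilde f$ such that $f\circ u_a=f$ and $f\circ v_a=f+a\tilde f$ for all $a\in K$. *Type $u$* is defined by exchanging $u$ and $v$.

Give $X^iY^j$ the weight $i+qj$. A monomial is the *lead* of $f$ if it has coefficient $1$ in $f$ and every other monomial of $f$ has smaller weight. The lead of a product is the product of the leads. Polynomials with distinct leads are linearly independent, since the terms of largest weight in a nontrivial combination cannot cancel.

Set
$$w_{2i}=X^{Q^i},\qquad w_{2i+1}=Y^{Q^i}\qquad(i\ge0),$$
so that $w_i$ has weight $q^i$. For a sequence $J$ of integers $0\le j_0<\dots<j_{k-1}$, define
$$\Delta_J=\det\big(w_i^{\,Q^{j_r}}\big)_{0\le r,i<k},$$
with $\Delta_\emptyset=1$. These are minors of a Moore matrix [16].

**Lemma 11 (Determinants).** The lead of $\Delta_J$ is $\prod_iw_i^{Q^{j_i}}$. If $k$ is even, then $\Delta_J$ has type $v$. If $k$ is odd, then $\Delta_J^{\,q}$ has type $u$.

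*Proof.* The term of the determinant indexed by a permutation $\pi$ is, up to sign, a monomial of weight $\sum_iq^iQ^{j_{\pi(i)}}$. Both sequences $(q^i)$ and $(Q^{j_i})$ are strictly increasing. By the rearrangement inequality, the identity is the unique permutation of largest weight. This gives the lead.

For every $i\ge0$, let $\mathbf c_i$ be the column $(w_i^{Q^{j_r}})_{r<k}$. Raising to the power $Q$ is $K$-linear, so by (3):

- $u_a$ sends $\mathbf c_i$ to $\mathbf c_i+a^q\mathbf c_{i+1}$ for even $i$, and fixes the odd columns;
- $v_a$ sends $\mathbf c_i$ to $\mathbf c_i+a\,\mathbf c_{i+1}$ for odd $i$, and fixes the even columns.

For $i<k-1$, the added column $\mathbf c_{i+1}$ is present in the matrix and is unchanged, so the addition does not affect the determinant. Only a change to the last column matters. For $k\ge1$, let $\tilde\Delta$ be the determinant with $\mathbf c_{k-1}$ replaced by $\mathbf c_k$. The case $k=0$ is trivial.

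If $k$ is even, the last index is odd. Hence $\Delta_J\circ u_a=\Delta_J$ and $\Delta_J\circ v_a=\Delta_J+a\tilde\Delta$.

If $k$ is odd, then $\Delta_J\circ v_a=\Delta_J$ and $\Delta_J\circ u_a=\Delta_J+a^q\tilde\Delta$. Taking $q$th powers and using $a^{q^2}=a$ gives $\Delta_J^q\circ u_a=\Delta_J^q+a\tilde\Delta^q$. ∎

**Lemma 12 (Prescribing the lead).** Let $\ell\ge1$, $s\in\{1,2\}$, and let $A$ be an integer with $0\le A<Q^\ell$. There is a polynomial $f_{s,A}$ with lead
$$(XY^{Q^s})^A\,X^{4(Q-q)Q^{\ell+3}}$$
that is a product of $4(q-1)$ polynomials of type $u$ and $4(q-1)$ polynomials of type $v$.

*Proof.* Let $I=\{e_0<\dots<e_{r-1}\}\subseteq\{0,\dots,\ell-1\}$ be a possibly empty set whose elements are all congruent modulo 4. Put
$$j_{2i}=e_i-i,\qquad j_{2i+1}=e_i+s-i\quad(0\le i<r),\qquad j_{2r}=\ell+3-r.$$
This sequence is nonnegative and strictly increasing, because $e_{i+1}-e_i\ge4$, $e_{r-1}\le\ell-1$ and $1\le s\le2$. Define
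$$P_I=\Delta_{(j_0,\dots,j_{2r-1})},\qquad P'_I=\big(\Delta_{(j_0,\dots,j_{2r})}\big)^q.$$
Write $[I]=\sum_{e\in I}Q^e$. By Lemma 11:

- $P_I$ has type $v$ and lead $(XY^{Q^s})^{[I]}$;
- $P'_I$ has type $u$ and lead $(XY^{Q^s})^{q[I]}X^{qQ^{\ell+3}}$.

Expand $A$ in base $q$ as $A=\sum_{e<\ell}(c_e+qc'_e)Q^e$, with $0\le c_e,c'_e<q$. For $0\le\rho\le3$ and $1\le t\le q-1$, let
$$I(\rho,t)=\{e\equiv\rho\ (\mathrm{mod}\ 4):c_e\ge t\},\qquad I'(\rho,t)=\{e\equiv\rho\ (\mathrm{mod}\ 4):c'_e\ge t\}.$$
Then $\sum_{\rho,t}\big([I(\rho,t)]+q[I'(\rho,t)]\big)=A$. Hence
$$f_{s,A}=\prod_{\rho,t}P_{I(\rho,t)}\,P'_{I'(\rho,t)}$$
has the stated lead and factorization. ∎

**Proof of Theorem 4 (Positive rate from low-rate local codes).**

*Step 1: coordinates on $V_m$.* Let $F=\mathbb F_{Q^m}$, and let $T$ act on $F$ as the $K$-linear map $z\mapsto z^Q$. This makes $F$ an $R_m$-module. Since $m$ is a power of $p$, we have $T^m-1=(T-1)^m$. So $R_m$ is a local ring, and each of its nonzero ideals contains
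$$(T-1)^{m-1}=1+T+\dots+T^{m-1}.$$
This element acts on $F$ as the trace $\operatorname{Tr}:F\to K$.

Choose $\xi\in F$ with $\operatorname{Tr}\xi=1$. The module map $R_m\to F$, $r\mapsto r(T)\xi$, has zero kernel by the preceding observation. It is therefore an isomorphism, as the two sides have equal size. It satisfies $\operatorname{Tr}(r(T)\xi)=r(1)$.

Applying this map to each entry identifies a $2\times2$ matrix over $R_m$ with two rows $(X,Y),(X',Y')\in F^2$. Right multiplication by the matrices $u_a,v_a$ acts on each row by the substitutions (3).

A matrix over $R_m$ is invertible if its value at $T=1$ is invertible. Hence $V_m$ contains the set
$$\Omega=\{\operatorname{Tr}X=1\}\times\{\operatorname{Tr}Y=0\}\times\{\operatorname{Tr}X'=0\}\times\{\operatorname{Tr}Y'=1\}.$$
Each of its four factors has $Q^{m-1}$ elements.

*Step 2: many independent functions.* Let $\ell=m-6$. For $0\le A_1,A_2<Q^\ell$, the polynomial $f_{1,A_1}f_{2,A_2}$ has lead
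$$X^{A_1+A_2+8(Q-q)Q^{\ell+3}}\ Y^{QA_1+Q^2A_2}.$$
This lead determines $(A_1,A_2)$, so these $Q^{2\ell}$ polynomials are linearly independent over $F$. The weight of the lead is less than
$$2Q^\ell+8(Q-q)Q^{\ell+3}+2qQ^{\ell+2}\ <\ 8Q^{\ell+4}\ \le\ Q^{m-1}.$$
Every monomial that occurs thus has degree less than $Q^{m-1}$ in each variable.

It follows that the $Q^{4\ell}$ products
$$(f_{1,A_1}f_{2,A_2})(X,Y)\cdot(f_{1,A_3}f_{2,A_4})(X',Y')\tag{4}$$
are linearly independent and have degree less than $Q^{m-1}$ in each of the four variables. A nonzero polynomial with these degree bounds cannot vanish on all of $\Omega$. So the products (4) are linearly independent as functions $V_m\to F$.

*Step 3: the functions satisfy the constraints.* Each product (4) has $16(q-1)$ factors of each type. Along a $u$-line, the factors of type $v$ are constant, and those of type $u$ are affine in the parameter $a$. Along a $v$-line the roles are exchanged. The restriction to any line is therefore a polynomial in $a$ over $F$, of degree at most $16(q-1)$.

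This condition is expressed by the parity checks of a Reed–Solomon code, whose coefficients lie in $K$. The space of $F$-valued solutions is thus $C_m\otimes_KF$. We conclude that
$$\dim_KC_m\ \ge\ Q^{4\ell}=Q^{4m-24}\ \ge\ Q^{-24}n.\qquad∎$$

**Proof of Lemma 5 (Trace codes).** Translations preserve degree. Every $\mathbb F_p$-affine function is the trace of a polynomial of degree at most 1. Since $[K:\mathbb F_p]=20$ and $q\ge1024$, we have $\dim B\le320q\le Q/2$.

Let $\lambda_1,\dots,\lambda_{20}$ be a basis of $K$ over $\mathbb F_p$. The map $f\mapsto(\operatorname{tr}(\lambda_jf))_{j\le20}$ embeds $C_m$ in $D_m^{20}$. Hence $\dim_{\mathbb F_p}D_m\ge\dim_KC_m\ge\kappa n$. ∎

**Proof of Lemma 6 (Splitting the variables).** We use the matroid partition theorem [17]: if two matroids on a finite set have rank functions with $r_1(S)+r_2(S)\ge|S|$ for every subset $S$, then the set can be partitioned into an independent set of each.

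Call $S\subseteq K$ independent if it contains the support of no nonzero word of $B$. This is the column matroid of a parity-check matrix of $B$. It has an independent set $J$ of size $Q-\dim B\ge Q/2$, and every translate of $J$ is independent. By averaging, any $S\subseteq K$ meets some translate of $J$ in at least $|S|/2$ points. So $S$ has rank at least $|S|/2$.

Take the direct sum of these matroids over the $u$-lines, and separately over the $v$-lines. The two resulting matroids on $V_m$ satisfy the hypothesis of the theorem. We obtain $V_m=S_v\sqcup S_u$, with $S_v$ independent in the first and $S_u$ independent in the second.

If two words of $B$ on a $u$-line agree on $S_u$, their difference is supported in $S_v$ and so is zero. The same argument applies to $v$-lines. ∎

### 8.2 Proofs for §4: The Bethe approximation, rerooting and clamping

We first record a consequence of Lemma 6 for $p=2$. Suppose that $\psi:\{0,1\}^{\mathcal E}\to\mathbb R$ satisfies
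$$\mathbb 1_B\le\psi\le\mathbb 1_B+\eta.\tag{5}$$
Each assignment to $S_{\mathcal E}$ has at most one extension in $B$. Hence, for every such assignment,
$$\sum_{x_{\mathcal E\setminus S_{\mathcal E}}}\psi(x_{\mathcal E})\le1+2^Q\eta.\tag{6}$$

**Proof of Theorem 8 (Failure of the Bethe approximation).** A word in $B$ is orthogonal to all of $B^\perp$. Any other word is orthogonal to exactly half of $B^\perp$. Thus
$$\mathbb 1[x\in B]=\frac{2}{|B^\perp|}\sum_{y\in B^\perp}\mathbb 1[y\cdot x=0]-1.$$
Since $B$ contains the all-ones word, every $y\in B^\perp$ has support of even size. So (2) defines an even ferromagnet. The order, degree and girth are given by Definition 2 and Proposition 3.

Every element of $D_m$ has score 0, so Lemma 5 gives
$$\log Z\ge\kappa n\log2.$$

The function $\psi=\exp\theta_{\mathcal E}$ satisfies (5) with $\eta=e^{-\beta}$. Let $\tau$ be feasible in (1). Conditioning on $x_{S_{\mathcal E}}$ and applying the Gibbs variational inequality with (6) gives
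$$\mathbb E_{\tau_{\mathcal E}}[\theta_{\mathcal E}]+H_{\tau_{\mathcal E}}(x_{\mathcal E}\mid x_{S_{\mathcal E}})\le\log(1+2^Qe^{-\beta}).$$
Subadditivity of entropy then yields
$$\mathbb E_{\tau_{\mathcal E}}[\theta_{\mathcal E}]+H(\tau_{\mathcal E})\le2^Qe^{-\beta}+\sum_{i\in S_{\mathcal E}}H(\tau_i).$$
Sum this over the $2n/Q\le n$ lines. The sets $S_{\mathcal E}$ partition $V_m$ and every $d_i$ equals 2, so the single-variable entropies cancel in (1). Therefore
$$\log Z_B\le2^Qe^{-\beta}n\le\kappa n/8.$$
The first inequality of the theorem follows, since $\log2-\frac18>\frac12$.

Clamping restricts the maximization in (1) to distributions under which the clamped variables are constant. It cannot increase the Bethe partition function of a single branch.

Rerooting clamps one variable and adds $x_0$, on which no potential depends. If $x_0$ is kept isolated, it adds $\log 2$ to the optimum. If instead it is adjoined to every hyperedge, the objective gains $H(\tau_0)\le\log2$, and each $H(\tau_{\mathcal E})$ is replaced by the corresponding entropy conditional on $x_0$, which is no larger. Under either convention, $\widehat Z\le2^{t+1}Z_B$. ∎

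### 8.3 Proofs for §5: Locality of inference tasks

We compare $G_m$ with a cyclic cover, in the spirit of spatial coupling [18]. For $L\ge1$, the hypergraph $G_m^{(L)}$ has vertex set $V_m\times\mathbb Z/L$. For each line $\mathcal E$ and each $j\in\mathbb Z/L$, it has one hyperedge *of level $j$*:

- if $\mathcal E$ is a $u$-line, the hyperedge $\mathcal E\times\{j\}$;
- if $\mathcal E$ is a $v$-line, the hyperedge $\big((\mathcal E\cap S_v)\times\{j\}\big)\cup\big((\mathcal E\cap S_u)\times\{j+1\}\big)$.

Forgetting $j$ is a covering map of factor graphs, so the girth is at least $4m$. Each hyperedge inherits the code $B$ from its line.

**Lemma 13 (The cyclic cover has few solutions).** For any $p$, the assignments on $G_m^{(L)}$ that lie in $B$ on every hyperedge form a space of dimension at most $n$. For $p=2$, if each hyperedge carries a factor $\psi$ satisfying (5), then
$$\log Z\le n\log2+2^Q\eta\,nL.$$

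*Proof.* By Lemma 6, the $u$-hyperedges of level $j$ determine the values on $S_v\times\{j\}$ from those on $S_u\times\{j\}$. The $v$-hyperedges of level $j$ then determine the values on $S_u\times\{j+1\}$. A solution is thus determined by its values on $S_u\times\{0\}$.

For the second claim, treat $S_u\times\{L\}$ as a new set of variables, no longer identified with $S_u\times\{0\}$. This only adds nonnegative terms to $Z$. Now sum out the variables in the reverse of the order just described. By (6), each hyperedge contributes a factor of at most $1+2^Q\eta$. The remaining variables $S_u\times\{0\}$ contribute at most $2^n$. Since there are at most $nL$ hyperedges, the bound follows. ∎

**Proof of Theorem 9 (Inference is not local).** Throughout, we subtract a constant from each potential so that its maximum is 0. The two models will have the same number of potentials of each kind, so this does not affect the claims.

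*Step 1: gadgets.* In case (a), each line carries the potential (2), and we set $s=0$.

In case (b), fix a basis of $B^\perp$. Each basis word has even weight. The weight is not 2, because the linear functions in $B$ separate the points of $K$. If the corresponding parity check involves more than four variables, replace three of them by a new auxiliary variable, and add a check on these four. This shortens the original check by two. Repeat until every check involves four variables, and give each check the potential $-\beta\,\mathbb 1[\text{odd parity}]$.

Let $s$ be the number of auxiliary variables in this gadget. Place a copy of the gadget on each line of $G_m$. The resulting hypergraph is 4-uniform, with degree bounded independently of $m$.

A word of $B$ has exactly one extension that satisfies all checks of its gadget, and any other word has none. In both cases, summing out the auxiliary variables of a line therefore leaves a factor satisfying (5) with $\eta=2^se^{-\beta}$.

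*Step 2: the two models.* Let $M$ consist of $L$ disjoint copies of the model from Step 1, where $L$ is a constant chosen below. Let $M'$ be the model on $G_m^{(L)}$ in which each hyperedge carries a copy of the potential or gadget of its line. Both models have
$$N=Ln(1+2s/Q)$$
variables, indexed by a variable of the base model and an element of $\mathbb Z/L$.

Collapsing each gadget to its hyperedge does not increase distances. Since $G_m$ has girth at least $4m$, both covering maps are isomorphisms on balls of radius $m$, and they copy gadgets unchanged. The ball of radius $m$ around a variable, in either model, is thus isomorphic to the ball around its image in the base model. As $m=\Theta(\log N)$, this proves claim 1, together with the girth condition in (a).

*Step 3: partition functions.* Put
$$\gamma=\frac{\kappa\log2}{1+2s/Q},\qquad h_0=\frac\gamma2.$$
Let $c_1\in(0,\frac12)$ have binary entropy $\gamma/2$, and let $\delta=\min(\gamma/4,\ h_0c_1/2)$. Choose $L$ and $\beta_0$ so that
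$$1/L+2^{Q+s}e^{-\beta_0}\le\delta.$$

Write $Z_h$ and $Z'_h$ for the partition functions of $M$ and $M'$ in field $h$. The normalized field potential is $-hx_i$. For $\beta\ge\beta_0$ and $0\le h\le h_0$, Lemmas 5 and 13 give
$$\log Z_h\ge\gamma N-hN\ge\gamma N/2,\qquad0\le\log Z'_h\le\log Z'_0\le\delta N.\tag{7}$$
The lower bound on $\log Z'_h$ comes from the all-zero configuration. Since $\delta\le\gamma/4$, claim 2 follows.

*Step 4: marginals.* Let $\mu$ and $\mu'$ be the average probabilities of a 1 in $M$ and $M'$ at field $h_0$.

All scores are nonpositive, so the entropy of $M$ is at least $\log Z_{h_0}\ge\gamma N/2$. By subadditivity and concavity, this entropy is at most $N$ times the binary entropy of $\mu$. Hence $\mu\ge c_1$.

For $M'$, Jensen's inequality and (7) give
$$e^{h_0\mu'N}\le\mathbb E\Big[e^{h_0\sum_ix_i}\Big]=\frac{Z'_0}{Z'_{h_0}}\le e^{\delta N}.$$
Hence $\mu'\le\delta/h_0\le c_1/2$. Claim 3 follows, and a small enough constant $c$ serves for all three claims. ∎

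### 8.4 Proofs for §6: Ranks over finite fields

We use a standard fact. If a finite $p$-group $P$ acts linearly on a finite-dimensional $\mathbb F_p$-space $W$, with fixed subspace $W^P$, then
$$\dim W\le|P|\dim W^P.\tag{8}$$
To see this, choose a linear projection $\pi:W\to W^P$. The kernel of $w\mapsto(\pi(gw))_{g\in P}$ is $P$-invariant and contains no nonzero fixed vector. Since $P$ is a $p$-group, this kernel is zero.

**Proof of Theorem 10 (Lück approximation fails in characteristic $p$).**

*Step 1: the group and the first chain.* Let $\Gamma$ be the free product of two copies of $(K,+)$. Map it to $\mathrm{GL}_2(R_m)$ by $a\mapsto u_a$ on the first factor and $a\mapsto v_a$ on the second. Let $\Lambda_m$ be the kernel, for $m=1,p,p^2,\dots$. These normal subgroups have finite index. They descend because $R_m$ is a quotient of $R_{pm}$.

Every nontrivial element of $\Gamma$ is conjugate either to an element of a factor or to an alternating product as in the proof of Proposition 3. Elements of the first kind lie in no $\Lambda_m$. Those of the second kind lie outside $\Lambda_m$ for large $m$. Thus $\bigcap_m\Lambda_m=\{1\}$.

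The group $\Phi=\Lambda_1$ meets every conjugate of a factor trivially, so it is free by the Kurosh subgroup theorem. It is finitely generated because it has finite index. The quotient $\Phi/\Lambda_m$ embeds in the kernel of $\mathrm{GL}_2(R_m)\to\mathrm{GL}_2(K)$, which is a $p$-group.

*Step 2: the matrix.* For a subgroup $\Lambda\le\Phi$ of finite index, let $D(\Lambda)$ be the space of functions $x:\Gamma\to\mathbb F_p$ that are invariant under left multiplication by $\Lambda$ and restrict to a word of $B$ on every left coset of either factor. Put
$$d(\Lambda)=\frac{\dim D(\Lambda)}{[\Gamma:\Lambda]}.$$

Write $\Gamma=\bigsqcup_j\Phi g_j$, and regard $x$ as the tuple of functions $\phi\mapsto x(\phi g_j)$ on $\Phi$. The parity checks on the two cosets through $\phi g_j$ are linear equations in finitely many right translates of these functions, with coefficients independent of $\phi$. They form a finite matrix $A$ over $\mathbb F_p[\Phi]$. For $\Lambda$ normal in $\Phi$,
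$$\nu(A,\Lambda)=[\Gamma:\Phi]\,d(\Lambda).$$

Suppose $\Lambda'$ is normal in $\Lambda$ with $p$-power index. Then $\Lambda/\Lambda'$ acts on $D(\Lambda')$ with fixed subspace $D(\Lambda)$, so (8) gives
$$d(\Lambda')\le d(\Lambda).\tag{9}$$
In particular, $d(\Lambda_m)$ converges.

As a right $\Gamma$-set, $V_m$ is a disjoint union of copies of $\Lambda_m\backslash\Gamma$. Lemma 5 therefore gives $d(\Lambda_m)\ge\kappa$ for $m>6$. The first limit is positive.

*Step 3: the second chain.* Let $\Lambda'_m$ be the subgroup generated by the commutators and $m$th powers of $\Lambda_m$. It is characteristic in $\Lambda_m$ and has finite $p$-power index there. These subgroups descend, and their intersection is trivial. They thus form a residual chain of $p$-power index in $\Phi$.

Consider the cyclic cover $G_m^{(m)}$. Each of its hyperedges is in bijection with a line, so the action of $\Gamma$ lifts to its vertices. This action commutes with the translations of $\mathbb Z/m$.

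By Lemma 13, the solution space of this cover has dimension at most $1/m$ per vertex. The same bound must hold on some connected component. That component is $\Pi\backslash\Gamma$, where $\Pi\le\Lambda_m$ is the stabilizer of one of its vertices. Hence $d(\Pi)\le1/m$.

The group $\Lambda_m$ acts by translations on the fiber $\mathbb Z/m$ containing this vertex. So $\Pi$ is the kernel of a homomorphism $\Lambda_m\to\mathbb Z/m$, and it contains $\Lambda'_m$. By (9),
$$d(\Lambda'_m)\le d(\Pi)\le1/m.$$
The second limit is zero. ∎

## 9 Further remarks

The following explains the construction and is not used in the proofs.

Theorem 4 was suggested by the reduction of a Hilbert modular surface at an inert prime. Its supersingular locus is a union of projective lines, each meeting the others in $p^2+1$ points [23]. Modular forms of small weight restrict to polynomials of degree $O(p)$ on these lines. Their number is governed by the surface, rather than by a count of gluing equations. The determinants $\Delta_J$ serve as an elementary substitute for such forms, and they remain available when $p=2$.

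The Frobenius twist in $u_a$ is what makes the count work. A product of $O(q)$ determinants of one type controls only every other base-$q$ digit of the lead. The remaining digits are controlled by $q$th powers of determinants. Without the twist, each such power would have degree $q$ along a line, and the product could have degree of order $Q$. With the twist it has degree 1. Both sets of digits can then be chosen freely, while the degree on every line stays $O(\sqrt Q)$.
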